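\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\trg}{trg}
\newcommand{\frakA}{\mathfrak{A}}
\newcommand{\RR}{\mathbb{R}}

\title{Drift, Dimension, and Delay\\[4pt] of Strategy Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strategy for a graph with uncertain transitions can be disclosed one
action at a time. The disclosure is \emph{informative} if no action
can be inferred from its predecessors. Erdmann \cite{deception} proved
that in a finite fully controllable graph with $n>1$ states, if the
graph is pure nondeterministic or pure stochastic, then every maximal
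strategy contains an informative action release sequence of length at
least $n-1$. His proof uses a separate construction for each kind of
graph.

This report gives one short, self-contained proof for both kinds. Each
released action is read as an equation for a real function on the
states. After a suitable opening, the released actions can identify
the strategy only if their equations force the function to be
constant, and that takes at least $n-1$ equations.
\end{abstract}

\tableofcontents

\section{Introductory Examples}

\subsection{Order of Release}

Consider three states joined in a directed cycle by the actions
$e_1=1\to2$, $e_2=2\to3$, and $e_3=3\to1$. Add a nondeterministic
action $a=3\to\{1,2\}$, whose outcome an adversary chooses. A strategy
here is a set of actions under which the system cannot cycle. The
maximal strategies are
\[
  \{e_1,e_2\},\qquad \{e_2,e_3\},\qquad \{e_1,e_3,a\}.
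\]
Someone who holds the third strategy and reveals $a$ has given
everything away at once. Revealing $e_1$ and then $e_3$ tells an
observer something new at each of two steps. So the first actions must
be chosen with care, and a cycle is a good place to find them.

\subsection{Actions as Equations}

Now add the action $b=2\to1$. The maximal strategies become
\[
  \{e_1,e_2\},\qquad \{e_2,e_3,b\},\qquad \{e_1,e_3,a\},\qquad
  \sigma=\{e_3,a,b\}.
\]
The cycle supplies only one action of $\sigma$, namely $e_3$. Here is a
reason why that action cannot identify $\sigma$.

Read $e_3$ as the equation $f(3)=f(1)$. One equation in three unknowns
has a nonconstant solution, for instance $f(1)=f(3)=1$ and $f(2)=0$. A
nonconstant function decreases somewhere along the cycle, here along
$e_1$. That action lies outside $\sigma$, since $f$ does not change
along the one cycle action in $\sigma$. Moreover, $e_1$ cannot close a
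cycle with actions along which $f$ is unchanged. Thus $\{e_3,e_1\}$ is
a strategy, and the observer is still uncertain.

The general proof follows this pattern. Cycles provide an opening, and
a count of equations shows that identification cannot come early.

\section{Review of Prior Work and Notation}

Strategies for graphs with uncertain actions are developed in
\cite{strategies,plans}, and informative release sequences in
\cite{privacy}. This section recalls the definitions, in forms
equivalent to those of \cite{deception}, and then describes the earlier
proof. Our proofs use no result from these papers.

\medskip
\noindent\textbf{Assumption:} Every graph has finitely many actions and
a finite nonempty set of states.

\subsection{Graphs and Strategies}

A \emph{graph} $G=(V,\frakA)$ has states $V$ and actions $\frakA$. An
action $a$ has a source $\src(a)\in V$ and a nonempty set of targets
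$\trg(a)\subseteq V$. It is either \emph{nondeterministic} or
\emph{stochastic}. In the second case it carries a strictly positive
probability distribution $p_a$ on its targets. An action with one
target is \emph{deterministic}, and counts as being of both kinds. The
graph is \emph{pure} if all its actions are nondeterministic or all are
stochastic. For a set of actions $\beta$, we write $\src(\beta)$ for
the set of their sources.

\begin{itemize}
\item A set $U\subseteq V$ \emph{holds} a nondeterministic action if it
  contains some target of that action. It \emph{holds} a stochastic
  action if it contains every target. An action \emph{moves off} $U$ if
  its source lies in $U$ and $U$ does not hold it.
\item A \emph{circuit} is a nonempty set of actions $\beta$ such that
  $\src(\beta)$ holds every action of $\beta$. A \emph{strategy} is a
  set of actions containing no circuit.
\item $G$ is \emph{fully controllable} if every proper subset of $V$ is
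  $\src(\tau)$ for some strategy $\tau$.
\end{itemize}

A nonempty strategy is not a circuit, so full controllability implies
the following \emph{escape condition}, which is all that we need from
it:
\begin{equation}\tag{E}
  \text{for every $U$ with $\emptyset\ne U\subsetneq V$, some action
  moves off $U$.}
\end{equation}

\paragraph{Quotient Graphs:}
For nonempty $W\subseteq V$, let $\pi:V\to V/W$ collapse $W$ to one
state. The graph $G/W$ has the same actions as $G$, under the same
names. Sources and targets are replaced by their images, and the
probabilities of merged targets are added. For $U\subseteq V/W$,
\begin{equation}\label{eq:hold}
  U \text{ holds $a$ in } G/W
  \quad\Longleftrightarrow\quad
  \pi^{-1}(U) \text{ holds $a$ in } G.
\end{equation}
Hence $G/W$ inherits (E), and every circuit of $G$ is a circuit of
$G/W$. Purity is inherited too.

\subsection{Informative Action Release Sequences}

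A sequence $a_1,\dots,a_k$ is an \emph{informative action release
sequence} (\emph{iars}) if, for each $i$, some maximal strategy
contains $a_1,\dots,a_{i-1}$ and omits $a_i$. Its terms are necessarily
distinct. For convenience we admit the empty sequence. We also require
the terms to form a strategy, which is automatic for a sequence drawn
from a strategy. We use the same symbol for a sequence and its set of
terms.

Call a strategy $\tau$ a \emph{witness} for $a_i$ if it contains
$a_1,\dots,a_{i-1}$ and $\tau\cup\{a_i\}$ contains a circuit. The
condition on $a_i$ says exactly that $a_i$ has a witness. Indeed, a
maximal strategy as above is a witness, and every maximal strategy
containing a witness omits $a_i$.

A set of actions \emph{identifies} a maximal strategy $\sigma$ if
$\sigma$ is the only maximal strategy containing it.

\subsection{The Earlier Proof}

The theorem below was stated with a proof sketch in \cite{privacy}. The
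only complete proof known to us occupies Sections 3--5 of
\cite{deception}. For nondeterministic graphs it builds a hierarchy of
cycles, marks part of that hierarchy, dissects the strategy, and finds
further actions in disjoint forward projections. For stochastic graphs
it grows a subgraph by minimal circuits, selects expansive sets of
actions by backchaining, and recurses on a quotient.

We keep one idea from that proof: contract a cycle, and lift a release
sequence from the quotient. Lemma~\ref{lem:lift} is a special case of
\cite[Lemma 5 and Corollary 8]{deception}, proved here directly. The
repeated contraction in Lemma~\ref{lem:opening} follows \cite[Lemmas 10
and 16]{deception}, and is also familiar from optimum branchings
\cite{edmonds}. Comparing a function's value at a source with its
maximum or mean over the targets is the device by which
\cite{strategies} attaches polyhedral cones to actions.
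Lemma~\ref{lem:min} is a version of the classical minimum principle for
Markov chains; see \cite{doylesnell}.

The new step is to stop constructing the sequence once the opening is
chosen, and to bound the length of every completion by a dimension
count. This step replaces the remaining constructions in both halves of
the earlier proof.

\section{Basic Tools}

Our goal is the main theorem of \cite{deception}, where it is
Theorem 4.

\begin{theorem}[Long Release Sequences in Pure Graphs]\label{thm:main}
Let $G$ be a fully controllable graph with $n>1$ states that is pure
nondeterministic or pure stochastic. Every maximal strategy of $G$
contains an iars of length at least $n-1$.
\end{theorem}

The proof appears in Section~\ref{sec:pure}. The tools of the present
section do not need purity.

\begin{definition}[Drift]
The \emph{drift} of $f:V\to\RR$ under an action $a$ is
\[
  D_af=
  \begin{cases}
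    \displaystyle\max_{t\in\trg(a)}f(t)-f(\src(a))
      & \text{if $a$ is nondeterministic,}\\[10pt]
    \displaystyle\sum_{t\in\trg(a)}p_a(t)f(t)-f(\src(a))
      & \text{if $a$ is stochastic.}
  \end{cases}
\]
A set of actions $\rho$ is \emph{rigid} if every $f$ with $D_af=0$ for
all $a\in\rho$ is constant.
\end{definition}

The two formulas agree for deterministic actions. For a function $g$ on
a quotient, $D_ag=D_a(g\circ\pi)$.

\begin{lemma}[Minimum Principle]\label{lem:min}
Suppose $\beta$ is a circuit and $D_af\le0$ for all $a\in\beta$. Let
$U$ be the set of states that minimize $f$ over $\src(\beta)$. The
actions of $\beta$ with source in $U$ form a circuit, and $f$ has zero
drift under each of them.
\end{lemma}

\begin{proof}
Let $\mu$ be the minimum, and let $a\in\beta$ have its source in $U$.
If $a$ is nondeterministic, it has a target $t\in\src(\beta)$, and
$\mu\le f(t)\le\max_{\trg(a)}f\le\mu$. If $a$ is stochastic, all its
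targets lie in $\src(\beta)$, so their values are at least $\mu$, while
their mean is at most $\mu$. In either case $U$ holds $a$ and $D_af=0$.
The sources of these actions are exactly the states of $U$.
\end{proof}

\begin{definition}[Ring]
A \emph{ring} is an inclusion-minimal circuit that has at least two
source states and whose actions are all deterministic or stochastic.
\end{definition}

All targets of a ring $C$ lie in $\src(C)$. In a pure nondeterministic
graph, the rings are the directed cycles of two or more deterministic
actions.

\begin{corollary}[Constancy on Rings]\label{cor:const}
If the drifts of $f$ under the actions of a ring $C$ are all $\le0$, or
all $\ge0$, then $f$ is constant on $\src(C)$.
\end{corollary}

\begin{proof}
These drifts are linear in $f$, so after replacing $f$ by $-f$ if
necessary, they are all $\le0$. By minimality, the circuit given by
Lemma~\ref{lem:min} is all of $C$.
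\end{proof}

\begin{lemma}[Lifting through a Ring]\label{lem:lift}
Let $C$ be a ring of $G$, let $W=\src(C)$, and let $B\subsetneq C$.
\begin{itemize}
\item[(a)] If $\tau$ is a strategy of $G/W$, then $\tau\cup B$ is a
  strategy of $G$.
\item[(b)] If $z$ is an iars for $G/W$, then $z$ followed by the
  actions of $B$, in any order, is an iars for $G$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose $\beta\subseteq\tau\cup B$ is a circuit of $G$. Let
$\beta_W$ consist of its actions with source in $W$. If
$\emptyset\ne\beta_W\subseteq B$, then all targets of $\beta_W$ lie in
$\src(\beta)\cap W=\src(\beta_W)$. So $\beta_W$ is a circuit,
contradicting the minimality of $C$. Otherwise $\beta_W$ is empty or
meets $\tau$. Then $\beta\cap\tau$ and $\beta$ have the same source set
in $G/W$, so $\beta\cap\tau$ is a circuit of $G/W$. This is again a
contradiction.

(b) By (a), $z\cup B$ is a strategy, and $z\cup(C\setminus\{b\})$ is a
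witness for $b\in B$.

Now let $a$ be a term of $z$. Choose a witness $\tau$ for $a$ in $G/W$
and a circuit $\beta\subseteq\tau\cup\{a\}$ of $G/W$. Let $S$ be the
source set of $\beta$ in $G$. If $S\cap W=\emptyset$, put
$B'=\emptyset$. Otherwise pick $w\in S\cap W$, and let $B'$ consist of
the actions of $C$ whose source is not $w$. In both cases
$B'\subsetneq C$ and $\src(\beta\cup B')=\pi^{-1}(\pi(S))$. This set
holds the actions of $\beta$ by \eqref{eq:hold}. It holds those of $B'$
because it contains $W$ whenever $B'\ne\emptyset$. Thus $\beta\cup B'$
is a circuit of $G$. By (a), $\tau\cup B'$ is a strategy, so it is a
witness for $a$ in $G$.
\end{proof}

\section{The Nondeterministic and Stochastic Settings}\label{sec:pure}

\subsection{Two Consequences of Purity}

The proof of Theorem~\ref{thm:main} uses purity only through the next
two lemmas.

\begin{lemma}[Rings Exist]\label{lem:ring}
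A pure graph that satisfies \textup{(E)} and has more than one state
contains a ring.
\end{lemma}

\begin{proof}
In the nondeterministic case, an action that moves off
$V\setminus\{v\}$ is a deterministic action into $v$ from another
state. Every $v$ has one, and following these actions backward leads to
a ring. In the stochastic case, choose for each $v$ an action that
moves off $\{v\}$. The chosen actions have source set $V$, so they form
a circuit. No single one of them is a circuit, so a minimal circuit
among them is a ring.
\end{proof}

\begin{lemma}[Dimension Count]\label{lem:dim}
In a pure graph with $n$ states, a rigid set has at least $n-1$
actions.
\end{lemma}

\begin{proof}
Suppose $|\rho|\le n-2$. In the stochastic case, the conditions
$D_af=0$ for $a\in\rho$ are at most $n-2$ homogeneous linear equations
in $n$ unknowns. They therefore have a nonconstant solution.

In the nondeterministic case, the same count gives a nonconstant $g$
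such that $g(\src(a))$ is the average of $g$ over $\trg(a)$, for every
$a\in\rho$. Let $f$ be $0$ where $g$ attains its minimum and $1$
elsewhere. An average of values of $g$ equals that minimum exactly when
all the averaged values do. Hence $f(\src(a))=\max_{\trg(a)}f$ for
every $a\in\rho$, and $f$ is not constant.
\end{proof}

\subsection{Openings}

\begin{definition}[Opening]
An \emph{opening} for a set of actions $\sigma$ is an iars
$z\subseteq\sigma$ such that only constant functions $f$ satisfy
\begin{equation}\label{eq:open}
  D_af=0\quad\text{for all } a\in z,
  \qquad
  D_cf\ge0\quad\text{for all } c\in\frakA\setminus\sigma.
\end{equation}
\end{definition}

\begin{lemma}[Openings Exist]\label{lem:opening}
In a pure graph satisfying \textup{(E)}, every set of actions $\sigma$
has an opening.
\end{lemma}

\noindent\textbf{Comment:} Here $\sigma$ need not be maximal, or even a
strategy, so there is nothing to check about $\sigma$ on passing to a
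quotient.

\begin{proof}
We use induction on $|V|$. If $|V|=1$, take the empty sequence.
Otherwise choose any ring $C$, by Lemma~\ref{lem:ring}, and let
$W=\src(C)$. Pick $c_0\in C$, outside $\sigma$ if possible, and put
$B=(C\cap\sigma)\setminus\{c_0\}$. By induction, $\sigma$ has an
opening $z'$ in $G/W$. Let $z$ be $z'$ followed by the actions of $B$.
By Lemma~\ref{lem:lift}(b), $z$ is an iars for $G$.

Suppose $f$ satisfies \eqref{eq:open}. If $c_0\notin\sigma$, then
$B=C\cap\sigma$, so all drifts of $f$ on $C$ are $\ge0$. If
$c_0\in\sigma$, then $C\subseteq\sigma$, so all drifts on $C$ vanish
except possibly one. Either way, Corollary~\ref{cor:const} makes $f$
constant on $W$. Thus $f=g\circ\pi$, where $g$ satisfies
\eqref{eq:open} for $z'$ in $G/W$. So $g$ is constant, and so is $f$.
\end{proof}

\subsection{Informative Action Release Sequences for Maximal Strategies}

\begin{lemma}[Identification Forces Rigidity]\label{lem:rigid}
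Suppose $\rho$ identifies a maximal strategy $\sigma$ and contains an
opening for $\sigma$. Then $\rho$ is rigid.
\end{lemma}

\begin{proof}
Suppose a nonconstant $f$ has zero drift on $\rho$. Since $\rho$
contains an opening, $D_cf<0$ for some $c\notin\sigma$. No maximal
strategy contains $\rho\cup\{c\}$, so this set contains a circuit. By
Lemma~\ref{lem:min}, it contains a circuit on which $f$ has zero drift.
That circuit omits $c$, so it lies in the strategy $\sigma$, which is
impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma$ be a maximal strategy. By Lemma~\ref{lem:opening}, it has
an opening. Keep appending actions of $\sigma$ for as long as the
sequence can remain an iars, and call the result $\rho$. Every maximal
strategy containing $\rho$ contains all of $\sigma$, since an omitted
action could have been appended. Hence $\rho$ identifies $\sigma$. By
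Lemma~\ref{lem:rigid} it is rigid, and by Lemma~\ref{lem:dim} it has
at least $n-1$ terms.
\end{proof}

\subsection{One More Action in the Nondeterministic Setting}

The proof of Theorem~\ref{thm:main} is complete. For nondeterministic
graphs, \cite[Theorem 28]{deception} also gives a condition under which
the length is at least $n$. This subsection recovers that refinement
from rigidity.

\begin{lemma}[Rigid Sets Containing Circuits]\label{lem:extra}
In a pure nondeterministic graph with $m$ states, a rigid set $\rho$
that contains a circuit has at least $m$ actions.
\end{lemma}

\begin{proof}
We use induction on $m$. The claim is clear if every state is in
$\src(\rho)$, which covers $m=1$. Otherwise take $v\notin\src(\rho)$,
and let $f$ be $0$ at $v$ and $1$ elsewhere. By rigidity, $D_af\ne0$
for some $a\in\rho$, which forces $\trg(a)=\{v\}$. No circuit in $\rho$
contains $a$. In the quotient $G/\{\src(a),v\}$, the set
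$\rho\setminus\{a\}$ is therefore rigid and contains a circuit. By
induction it has at least $m-1$ actions.
\end{proof}

\begin{theorem}[Release Sequences of Length $n$]\label{thm:n}
Let $\sigma$ be a maximal strategy in a fully controllable pure
nondeterministic graph with $n>1$ states. Suppose rings are contracted
successively until one state remains, and one of these rings has at
least two actions outside $\sigma$. Then $\sigma$ contains an iars of
length at least $n$.
\end{theorem}

\begin{proof}
Build an opening from the given rings, as in Lemma~\ref{lem:opening},
and extend it to $\rho$, as in the proof of Theorem~\ref{thm:main}. Let
$C$ be the first ring with at least two actions outside $\sigma$.
Contract the rings before $C$, and then merge the two ends of each
action of $C\cap\sigma$. Call the resulting graph $\bar G$, with $m$
states. Each earlier ring of length $k$ removes $k-1$ states and gives
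$k-1$ actions to the opening. Each action of $C\cap\sigma$ removes one
state and belongs to the opening. This accounts for $n-m$ actions of
$\rho$, all deterministic self-loops in $\bar G$. The set $\bar\rho$ of
the other actions of $\rho$ is thus rigid in $\bar G$.

In $\bar G$, the actions of $C\setminus\sigma$ form a deterministic
cycle through at least two states. For each such action $c$, the set
$\rho\cup\{c\}$ contains a circuit of $G$, while $\rho$ does not. So
the possible transitions of $\rho$ contain a walk from a target of $c$
to its source. In $\bar G$ these walks join into a closed walk through
at least two states. After the stationary steps are deleted, its
actions form a circuit in $\bar\rho$. Lemma~\ref{lem:extra} gives
$|\bar\rho|\ge m$, so $|\rho|\ge n$.
\end{proof}

\noindent\textbf{Comment:} In the terminology of \cite{deception}, the
nodes of a hierarchical cyclic subgraph on all the states, taken with
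children before parents, supply such a sequence of rings. Case II of
Theorem 28 there requires some node to have at least two cycle actions
outside $\sigma$, so it follows from Theorem~\ref{thm:n}. Case I
follows from Theorem~\ref{thm:main}.

\section{Mixed Graphs}

Theorem~\ref{thm:main} can fail when both kinds of uncertain action are
present. The counterexample of \cite[Section 6.1]{deception} shows
which step of our proof breaks. It has four states, deterministic
actions $b_i=i\to1$ for $i=2,3,4$, and two actions from state $1$ to
$\{2,3,4\}$. One of these, $c_1$, is stochastic, and the other, $a_1$,
is nondeterministic. The graph is fully controllable, yet
$\sigma=\{c_1,a_1\}$ is a maximal strategy with only two actions.

The ring $\{c_1,b_2,b_3,b_4\}$ provides the opening $c_1$, so
Lemma~\ref{lem:rigid} applies and $\sigma$ is rigid. Indeed, its two
equations say that $f(1)$ is both the maximum and a strictly positive
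weighted mean of $f(2),f(3),f(4)$, which forces all four values to
agree. Two actions suffice for rigidity on four states, so it is
Lemma~\ref{lem:dim} that fails without purity.

\end{document}
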